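# FROM COVARIATE SHIFT TO ERASURE: HOW LUCKY GUESSES LIMIT WHAT RL POST-TRAINING CAN TEACH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Existing analyses of reinforcement learning (RL) post-training find that a rare correct behavior is amplified exponentially fast. This has been proposed as the way a model moves from its pre-training task to a new one. We prove that the amplification is only *polylogarithmic* when the model can guess an intermediate result without later steps noticing. Suppose a response containing a guess is rewarded with probability $p$. Then $t$ rounds of rejection fine-tuning multiply the probability of the reasoning needed for the new task by at most $(\log t)^{1/p+o(1)}$. The bound holds for every schedule of batch sizes and step sizes, and its exponent is optimal. Correcting one step of a length-$m$ chain of thought with $q$ possible answers can therefore take $\exp(m^{1/q+o(1)})$ rounds, although the base model already makes the correction with probability $\Theta(1/m)$. The cause is *erasure*: where the old answer is wrong, RL rewards the destruction of the old computation, which the correction needs. For transfer between parities, we determine the length of the $3/4$ accuracy plateau under population rejection fine-tuning up to constants in the exponent. We also prove an exponential lower bound for the gradient flow of GRPO.

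## 1 INTRODUCTION

Whether RL can teach a language model a task that pre-training did not target is a basic question about post-training (Yue et al., 2025). Anonymous (2027) study it by pre-training on one parity function and rewarding another. Their models often learn an *agreement gate*, which recognizes the inputs where the old and new targets coincide. They reuse the old chain of thought (CoT) there, perform at chance elsewhere, and stall at accuracy $3/4$. Two explanations of such a plateau are possible:

1. The base model almost never produces the required behavior, so RL has nothing to amplify, or
2. The behavior is present, but training removes the signal that would amplify it.

Current theory points to the first. Inverse-polynomial *coverage* of a correct response suffices in several models of post-training (Tsilivis et al., 2026; Mousavi-Hosseini and Erdogdu, 2026). In the parity setting, Anonymous (2027) show that any amount of noise on the last token leads to perfect transfer, with the odds of a correct long response doubling at each round. They offer this as an idealization of noise along the whole trace.

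This paper asks:

*When the base model occasionally produces the right new behavior, along with other mistakes, how fast can RL amplify it?*

The other mistakes change the answer. On inputs where the targets disagree, the old CoT is always wrong, while a corrupted CoT is sometimes right by luck. RL therefore reinforces every error that corrupts the trace. The correct change is reinforced more strongly, but it earns its advantage only when the rest of the trace is intact. As errors accumulate, intact traces become exponentially rare and that advantage disappears.

**Our contributions** We quantify this effect for general tasks and for the parity model.

- **An amplification law.** After $t$ rounds, the probability of the new reasoning has grown by a factor of at most $(\log t)^{1/p+o(1)}$, where $p$ is the chance of a lucky answer. This holds with finite samples, at any batch size and step size. The exponent $1/p$ cannot be improved (Theorem 1).
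- **The gate is part of the obstacle.** The slowdown needs three ingredients: lucky answers, unnoticed guesses, and intermediate steps that can read the agreement gate. On our tight instance, removing any one of them reduces the number of population rounds from $\exp(m^{p+o(1)})$ to $O(\log m)$. Replaying base-model samples also gives logarithmic time (Proposition 1).
- **The length of the parity plateau.** With the rich features of Anonymous (2027), the plateau lasts $\exp(\Theta(K))$ rounds, where $K$ is the effective number of noisy steps. Last-token noise is the case $K=1$. With uniform noise, the plateau never ends (Theorem 2). For GRPO started from a model pre-trained by gradient flow, the plateau is exponentially long in the length of the trace (Theorem 3).

Taken together, these results separate what a base model can produce from what RL can teach it. A set of $t$ samples reveals behaviors of probability about $1/t$. In our setting, $t$ rounds of RL teach only those of probability at least $(\log t)^{-1/p-o(1)}$.

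## 2 RELATED WORK

**Theory of RL post-training.** The closest work is Anonymous (2027), from which we take the agreement gate, the parity setting and the moment-matching method. Tsilivis et al. (2026) prove logarithmic round complexity for amplifying rare CoTs when the target is unchanged. Chen et al. (2026) propose coverage as the link between pre- and post-training. Known lower bounds rest on poor coverage (Mousavi-Hosseini and Erdogdu, 2026) or on gradients that are exponentially small on long instances (Ran-Milo et al., 2026). In our instances, coverage and the initial signal are both large. Barzilai et al. (2026) model a CoT as a sequence of choices among known operations, as we do, and relate learnability to the advantage of the correct choice. We show that training itself can drive this advantage to zero. Zelikman et al. (2022) already noted that high chance accuracy lets poor rationales through.

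**Slow optimization.** Softmax policy gradient can take exponential time (Li et al., 2021), while natural policy gradient converges quickly in fully observed tabular problems (Agarwal et al., 2021). Theorem 1 concerns natural-gradient updates for a policy that does not observe its earlier guesses. Independent learners are known to favor actions that tolerate their partners' mistakes (Claus and Boutilier, 1998). Our update is the one used in population-based incremental learning (Baluja, 1994), and related algorithms have lower bounds on deceptive objectives for restricted population sizes (Lehre and Nguyen, 2019). We know of no earlier amplification law of the present form. The parity results are related to Shamir (2019), who showed that gradient descent needs exponential time to change the sign of a product of many scalars. The proof of Theorem 3 adapts that balancedness argument.

## 3 FORMAL SETTING

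**Pre-training.** A response is built in finitely many steps. Step $j$ selects an operation $z_j$ from a finite menu and applies it to the current state of the computation. The selection probabilities depend on $j$ and on whether the two targets agree on the input. On each of the two regions, the policy is therefore a product distribution $\pi=\bigotimes_j\pi_j$. We follow the *disagreement region*, starting from a pre-trained policy $\pi_0$.

**Post-training.** Let $\rho(z)$ be the probability that the sequence $z$ is rewarded, averaged over inputs in this region. Some operations are marked as *guesses* and some as *new*, and no step has both kinds on its menu. The function $\rho$ is arbitrary, subject to two conditions.

- **(A1) Lucky guesses.** If $z$ contains a guess, then $\rho(z)=p$, where $0<p\le 1/2$.
- **(A2) Target shift.** If $z$ contains neither a guess nor a new operation, then $\rho(z)=0$.

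*Remark 1.* Suppose a guess overwrites the state with a uniformly random one, all other operations permute the states, and the answer is a balanced $q$-valued function of the final state. Then (A1) holds with $p=1/q$. This covers parity, modular addition and permutation tracking. The new task may require any number of new operations and may have several correct solutions.

**RL objective.** Let $J_t=\mathbb E_{\pi_t}\rho$ be the accuracy at round $t$, and let $Q_t=\pi_t\rho/J_t$ be the law of an accepted response. Rejection fine-tuning collects $B_t$ independent samples from $Q_t$ and sets

$$\pi_{t+1,j}=(1-\eta_t)\,\pi_{t,j}+\eta_t\,\widehat Q_{t,j},\tag{1}$$

where $\widehat Q_{t,j}$ is their empirical marginal at step $j$. The batch size $B_t\in\{1,2,\dots,\infty\}$ and step size $\eta_t\in[0,1]$ may depend on the past and on independent randomness. A round with no accepted response has $\eta_t=0$.

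*Remark 2.* For $\eta_t=1$, update (1) is the maximum-likelihood refit used in STaR (Zelikman et al., 2022). We call the case $\eta_t=1$, $B_t=\infty$ *population refitting*. For general $\eta_t$, it is a stochastic natural-gradient step on $\log J$.

## 4 THEORETICAL ANALYSIS

### 4.1 Erasure and the amplification law

**From covariate shift to erasure.** Let $\lambda_t$ be the expected number of guesses in a response, $S_t$ the probability of no guess, and $b_t$ the expected number of new operations. When $S_t$ and $b_t$ are small, one refit gives roughly

$$\lambda_{t+1}\approx(1+S_t)\lambda_t,\qquad b_{t+1}\lesssim(1+S_t/p)\,b_t .$$

Hence $b_t$ grows at most like $\lambda_t^{1/p}$. Since $S_t\le e^{-\lambda_t}$, the number of guesses reaches only about $\log t$. The theorem shows that neither sampling noise nor adaptive schedules improve on this estimate.

**Main result.** Our *reference instance* has $m$ steps that each guess with probability $\ell/m$, for a fixed $\ell\in(0,1]$. A final step uses a new operation, also with probability $\ell/m$. A response without guesses is correct exactly when it uses this operation.

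**Theorem 1 (Informal).** *Assume (A1), (A2), and that $\lambda_0$ is bounded below by a positive constant. For every schedule $(B_t,\eta_t)$, with probability arbitrarily close to one,*

$$\min\{b_t,1\}\le C\,b_0\,(\log t)^{1/p+o(1)}\qquad\text{for all }t\ge2 .$$

*The accuracy satisfies $J_t\le p+b_t$. On the reference instance, exceeding accuracy $p$ by a constant needs $\exp(m^{p-o(1)})$ rounds, and $\exp(O(m^p))$ rounds of population refitting suffice.*

For uncorrelated binary targets, the overall accuracy thus stays below $3/4+o(1)$ for $\exp(m^{1/2-o(1)})$ rounds. The formal statements are Theorem 4 and Proposition 2, in Appendices A and B.

### 4.2 Fast transfer without erasure

**Proposition 1 (Informal).** *On the reference instance, population training reaches high accuracy in $O(\log m)$ rounds after any one of the following changes:*

*i) The verifier rejects responses that contain a guess.*

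*ii) The final step can tell whether a guess has occurred.*

*iii) The intermediate steps cannot read the agreement gate, and the targets agree at the chance rate $p$.*

*iv) A small constant fraction of each refit consists of base-model samples, and $\ell$ is small.*

Part iii) reverses the role of the gate. A smaller model, with the same initial policy and reward, learns the task quickly because it cannot corrupt its reasoning selectively. Part iv) gives a reason for anchoring RL to pre-training data, as done by Ouyang et al. (2022). The formal statement is Proposition 3 in Appendix B.

### 4.3 The length of the 3/4 plateau

We now turn to the token-level model of Anonymous (2027). The pre-training target is the parity $\chi_m$ of the first $m$ input bits, and the rewarded target is $\chi_{m-k}$. Each token is drawn from a logistic model with low-degree features. These may be functions of the input and the previous token. If each step multiplies a sufficiently long block of bits, they may depend on the entire prefix. Here the independence of the errors during training is proved from the feature class, and is not assumed.

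Let the base policy flip step $j$ with probability $\varepsilon_j\in(0,1/8]$, and define the *effective number of noisy steps*

$$K:=\frac{\sum_j\varepsilon_j}{\max_j\varepsilon_j}.$$

**Theorem 2 (Informal).** *Population refitting stays below accuracy $3/4$ for $\exp(\Omega(K))$ rounds, and forever if the noise is uniform over at least three steps. If one step is at least twice as noisy as every other, it reaches high accuracy in $\exp(O(K))$ rounds, up to logarithmic factors.*

In the last case, the correction is installed at the noisiest step, wherever the task actually changed. The quantity $K$ is unchanged when all error rates are scaled down, so a more accurate base model is no better off.

**Theorem 3 (Informal).** *Pre-train $n$ steps of the trace by gradient flow until each has margin at least one, or for any longer time. The population gradient flow of GRPO then stays below accuracy $3/4$ for time $\exp(\Omega(n))$, already for $k=1$.*

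The formal statements are Theorems 5 and 6, in Appendices D and E.

## 5 LIMITATIONS & DISCUSSION

These results concern idealized policies and do not cover transformers. They require that later steps cannot detect earlier errors, and Proposition 1 shows that this requirement cannot simply be dropped. Theorem 1 covers update (1), but not Adam or KL-regularized objectives. Theorems 2 and 3 describe population dynamics, and Theorem 3 uses an initialization supported on the pre-training feature. In the parity model any single flip is a valid correction, so sampling noise may shorten that plateau. We do not settle this.

The analysis makes two testable predictions. During a plateau, step errors should become more frequent on inputs where the old answer is wrong. Base models whose errors concentrate on few tokens should escape first. The second prediction is compatible with the dependence on the pre-training seed reported by Anonymous (2027), but we have not tested it.

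## REPRODUCIBILITY STATEMENT

The paper has no experiments. The appendices contain the formal statements and their proofs.

## A THE AMPLIFICATION LAW

Let $a_{t,j}$ be the probability that step $j$ guesses, so that $\lambda_t=\sum_j a_{t,j}$ and $S_t=\prod_j(1-a_{t,j})$. Let $v_t$ be the success probability conditional on no guess, with $v_t=0$ if $S_t=0$. Guesses and new operations occur at different steps, so they are independent. Conditions (A1) and (A2) give

$$J_t=p(1-S_t)+S_tv_t,\qquad v_t\le\min\{b_t,1\}.\tag{2}$$

Define

$$\kappa_t:=\frac{\eta_tS_t}{J_t},\qquad u_t:=\frac{(p-v_t)S_t}{J_t}.$$

Write $\mathbb E_t$ for expectation given the past, $B_t$ and $\eta_t$.

**Lemma 1 (One round).** *If $J_t>0$ and $v_t\le p$, then for every batch size,*

$$\mathbb E_t\,b_{t+1}\le(1+\kappa_t)\,b_t,\qquad \mathbb E_t\,S_{t+1}\le S_t-\eta_tS_t\big(1-S_t^{u_t}\big).$$

*Proof.* We drop the index $t$. Conditional on any given new operation, a response succeeds with probability at most $p(1-S)+S\le J+S$. The expected number of new operations under $Q$ is thus at most $b(1+S/J)$. This proves the first bound.

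If $S=0$, some step always guesses and continues to do so, and the second bound holds. Assume $S>0$. For a set $A$ of steps, let $S_A=\prod_{j\in A}(1-a_j)$. Since $J=p-S(p-v)$,

$$Q(\text{no guess in }A)=\frac{p(S_A-S)+Sv}{J}=S_A\Big(1-u\big(S_A^{-1}-1\big)\Big)\le S_A^{1+u}.\tag{3}$$

The inequality uses $1-y\le e^{-y}$ and $S_A^{-1}-1\ge\log(1/S_A)$.

A response of the updated policy can be generated as follows. Independently for each step, use the old policy with probability $1-\eta$. Otherwise, copy that step from a uniformly chosen member of the batch. Condition on these assignments. Different members are independent and supply disjoint sets of steps, so we can multiply the bounds (3). For $B=\infty$, all these sets are singletons. Averaging over the assignments gives

$$\mathbb E_t\,S_{t+1}\le S\prod_j\big(1-\eta+\eta(1-a_j)^u\big).$$

The factors are nonnegative, nonincreasing and affine in $\eta$, so their product is convex in $\eta$. It is therefore at most $1-\eta+\eta S^u$. □

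**Theorem 4.** *Fix $p\in(0,1/2]$, $\ell\in(0,1]$, $\gamma>0$ and $\zeta\in(0,1)$. There is a constant $C=C(p,\ell,\gamma,\zeta)$ with the following property. For every task satisfying (A1) and (A2), every $\pi_0$ with $\lambda_0+b_0\ge\ell$, and every schedule in (1), with probability at least $1-\zeta$,*

$$\min\{b_T,1\}\le C\,b_0\,(2+\log T)^{1/p+\gamma}\qquad\text{for all }T\ge1 .$$

*By (2), the same bound holds for $J_T-p$.*

*Proof.* We use Ville's inequality: a nonnegative supermartingale with initial value $M_0$ ever exceeds $M_0/\theta$ with probability at most $\theta$.

Choose $\xi\in(0,1/2]$ such that $p':=(1-\xi)^2p$ satisfies $1/p'\le1/p+\gamma$. Let $b^\circ=\min\{\ell/2,\xi p\}$, and let $\tau$ be the first round with $b_t>b^\circ$.

Every accepted response contains a guess or a new operation. Hence (1) preserves $\lambda_t+b_t\ge\ell$. For $t<\tau$, this gives $S_t\le e^{-\ell/2}$ and $1/\bar\kappa\le J_t\le p$, where $\bar\kappa:=1/(p(1-e^{-\ell/2}))$. Consequently,

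$$\kappa_t\le\bar\kappa\,\eta_tS_t,\qquad S_t/2\le u_t\le\bar\kappa S_t,\qquad \eta_tu_t\ge(1-\xi)p\,\kappa_t .\tag{4}$$

*Growth of the new operations.* By Lemma 1, $b_{T\wedge\tau}\exp(-\sum_{t<T\wedge\tau}\kappa_t)$ is a supermartingale. With probability at least $1-\zeta/3$,

$$b_{T\wedge\tau}\le\frac{3b_0}{\zeta}\exp\Big(\sum_{t<T\wedge\tau}\kappa_t\Big)\qquad\text{for all }T.\tag{5}$$

It remains to bound the sum. Since $S\log(1/S)\to0$ as $S\to0$, we can fix $s_0>0$ such that

$$\frac{1-S^u}{2+\log(1/S)}\ge(1-\xi)u\qquad\text{whenever }0<S\le s_0,\ \ 0\le u\le\bar\kappa S.\tag{6}$$

*Rounds with $S_t>s_0$.* The process $S_{t\wedge\tau}$ is a supermartingale in $[0,1]$. By Lemma 1 and (4), its expected decrease in such a round is at least

$$\eta_ts_0\big(1-e^{-\ell s_0/4}\big)\ge c\,\kappa_t,\qquad c:=s_0\big(1-e^{-\ell s_0/4}\big)/\bar\kappa .$$

The total expected decrease is at most one. Markov's inequality gives, with probability at least $1-\zeta/3$,

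$$\sum_{t<\tau}\kappa_t\mathbf 1\{S_t>s_0\}\le\frac{3}{c\zeta}.\tag{7}$$

*Rounds with $S_t\le s_0$.* Let $F(S)=1/(2+\log(1/S))$, with $F(0)=0$. This function is increasing and concave on $[0,1]$, and $SF'(S)=F(S)/(2+\log(1/S))$. For $t<\tau$ and $S_t>0$, its tangent line and Lemma 1 give

$$\mathbb E_t\,F(S_{t+1})\le F(S_t)\Big(1-\eta_t\frac{1-S_t^{u_t}}{2+\log(1/S_t)}\Big).$$

The right side is always at most $F(S_t)$. When $S_t\le s_0$, it is at most $F(S_t)e^{-p'\kappa_t}$, by (4) and (6). The state $S_t=0$ is absorbing. Therefore

$$F(S_{t\wedge\tau})\exp\Big(p'\sum_{i<t\wedge\tau}\kappa_i\mathbf 1\{S_i\le s_0\}\Big)\tag{8}$$

is a supermartingale. With probability at least $1-\zeta/3$, it never exceeds $3/\zeta$.

*Conclusion.* Assume all three events and fix $T$. Let $t^*$ be the last round before $T\wedge\tau$ with $S_{t^*}>1/T$. Then $F(S_{t^*})\ge1/(2+\log T)$, so (7) and (8) bound the sum over rounds before $t^*$. By (4), round $t^*$ contributes at most $\bar\kappa$, and all later rounds together contribute at most $\bar\kappa$. If $t^*$ does not exist, the whole sum is at most $\bar\kappa$. In both cases,

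$$\sum_{t<T\wedge\tau}\kappa_t\le\frac1{p'}\log\frac{3(2+\log T)}{\zeta}+\frac3{c\zeta}+2\bar\kappa .$$

By (5), $b_{T\wedge\tau}\le C'b_0(2+\log T)^{1/p'}$ for a constant $C'$. If $T<\tau$, this is the claim. Otherwise the right side exceeds $b^\circ$, and the claim holds with $C=C'/b^\circ$. □

*Remark 3.* Arbitrarily accurate base models are also covered. If $S_0<1$ and $\eta_0=1$, then $\lambda_1+b_1\ge1$ and $\mathbb E\,b_1\le b_0/(p(1-S_0))$. Applying the theorem from round one, together with Markov's inequality, gives the same bound with $b_0/(1-S_0)$ in place of $b_0$ and no condition on $\lambda_0$.

## B THE REFERENCE INSTANCE

Constants in this section may depend on $p$ and $\ell$, and $m$ is sufficiently large. Here $v_t=b_t$. Write $o_t=b_t/(1-b_t)$. By Bayes' rule, population refitting gives

$$\lambda_{t+1}=\frac{p}{J_t}\lambda_t=(1+u_t)\lambda_t,\qquad o_{t+1}=\Big(1+\frac{S_t}{p(1-S_t)}\Big)o_t .\tag{9}$$

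**Lemma 2.** *If $S_t\ge s$ for all $t$, then $J_t\ge1-\delta$ after $O(s^{-1}\log(m/\delta))$ rounds.*

*Proof.* The odds $o_t$ grow by a factor of at least $1+s$ per round. Once $b_t\ge3/4$, we have $J_t/p=1+S_t(b_t/p-1)\ge1+s/2$, so $\lambda_t\le m$ shrinks by this factor. Finally, $J_t\ge S_tb_t\ge b_t-\lambda_t$. □

**Proposition 2 (The exponent is optimal).** *Population refitting reaches $J_t\ge1-\delta$ within $\exp(O(m^p))\log(1/\delta)$ rounds, for $\delta\le1/2$. For fixed $\gamma,\zeta>0$, every schedule in (1) has, with probability at least $1-\zeta$, accuracy $J_t\le p+o(1)$ for all $t\le\exp(m^{p-\gamma})$.*

*Proof.* The second claim is Theorem 4 with $b_0=\ell/m$ and a sufficiently small slack in the exponent.

For the first, note that $b_t$ increases, and consider the rounds with $b_t<p$. In these rounds $\lambda_t$ increases, and

$$0<u_t\le\frac{S_t}{1-S_t}\le\frac1{e^{\lambda_t}-1}.$$

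In particular, $\lambda_{t+1}-\lambda_t\le1$. Comparison with an integral gives

$$\sum_tu_t^2\le\sum_t\frac{\lambda_{t+1}-\lambda_t}{\lambda_t(e^{\lambda_t}-1)}=O(1).$$

By (9),

$$\log\frac{o_{t+1}}{o_t}\ge\log\Big(1+\frac{u_t}p\Big)\ge\frac1p\log\frac{\lambda_{t+1}}{\lambda_t}-\frac{u_t^2}{2p^2}.$$

Summing, and using $o_t\le1$, yields $\lambda_t=O(m^p)$. The next round adds at most one, and $\lambda_t$ is nonincreasing once $b_t\ge p$. Hence $S_t=(1-\lambda_t/m)^m\ge\exp(-O(m^p))$ for all $t$, and Lemma 2 applies. □

**Proposition 3.** *Consider population refitting with one of the following changes.*

*i) Responses with a guess receive reward zero. Then the accuracy is one after one round.*

*ii) The final step has a separate distribution for prefixes without guesses. Then $O(\log(1/\delta))$ rounds give accuracy $1-\delta$.*

*iii) The guess probabilities are shared by both regions, and the final step is fitted separately on each. The agreement region has mass $p$, satisfies (A1), and starts from the same policy. On it, a response without guesses is correct exactly when it keeps the old operation. Then $O(\log(m/\delta))$ rounds give overall accuracy $1-\delta$.*

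*iv) The update is $\pi_{t+1,j}=(1-\beta)Q_{t,j}+\beta\pi_{0,j}$, with $0<\beta\le1/4$. Then some round $t=O(\beta^{-1}\log(m/\beta))$ has accuracy at least $1-\beta-20\ell$.*

*Proof.* i) Only one sequence of operations is accepted.

ii) After one round, every prefix without guesses is followed by the new operation. Also $\lambda_1\le\ell/(1-e^{-\ell})\le2$, so $S_1\ge e^{-4}$. From then on, $\lambda_{t+1}=p\lambda_t/J_t\le\lambda_t/(1+S_t)$, and $S_t$ increases.

iii) Let $\bar v_t$ be the probability, over both regions, that the final step selects the correct operation. Initially $\bar v_0=p(1-b_0)+(1-p)b_0\ge p$. On each region, the odds of the correct operation follow (9), so $\bar v_t$ increases. The guess probabilities are multiplied by $p/(p+S_t(\bar v_t-p))\le1$. Thus $S_t\ge S_0\ge e^{-2}$, and the proof of Lemma 2 applies with $\bar v_t$ in place of $b_t$.

iv) For $t\ge1$, we have $\lambda_t+b_t\ge1-\beta$. With $f_t=(1-\beta)p/J_t$,

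$$\lambda_{t+1}=f_t\lambda_t+\beta\ell,\qquad b_{t+1}\ge f_t(1+S_t)\,b_t .$$

We claim that $(J_t/p)(1+S_t)^4\ge1$ for $t\ge1$. If $b_t\ge p$, then $J_t\ge p$. Otherwise $\lambda_t\ge1/4$, so $S_t<0.8$. The claim then follows from $J_t/p\ge1-S_t$ and $(1-S)(1+S)^4\ge1$ on $[0,0.8]$.

Let $\Phi_t=b_t\lambda_t^{-5/4}$. Whenever $\lambda_{t+1}\ge10\ell$, we have $\lambda_{t+1}\le f_t\lambda_t/(1-\beta/10)$, and so

$$\Phi_{t+1}/\Phi_t\ge(1-\beta)^{-1/4}(1-\beta/10)^{5/4}\ge e^{\beta/10}.$$

In that case also $\Phi_{t+1}\le(10\ell)^{-5/4}$, while $\Phi_1\ge\beta\ell m^{-9/4}$. Therefore $\lambda_t<10\ell$ at some round $t\ge2$ within the stated bound. At that round, $J_t\ge b_t-\lambda_t\ge1-\beta-20\ell$. □

## C NEXT-TOKEN PREDICTION ON NOISY PARITY TRACES

Let $x$ be uniform on $\{\pm1\}^d$. Write $\chi_A=\prod_{i\in A}x_i$ and $\chi_j=\chi_{\{1,\dots,j\}}$. For $1\le k<m\le d$, the agreement gate is $g=\chi_m\chi_{m-k}$. We consider long responses only.

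Let $P_j$ be the token prescribed at step $j$ by the pre-trained rule. Write the generated token as $y_j=N_jP_j$, so that $N_j=-1$ is a flip. The answer is $\chi_m\prod_jN_j$, and it is rewarded exactly when $\prod_jN_j=g$. Each of $n\ge2$ trainable steps emits $y\in\{\pm1\}$ with probability $\sigma(y\langle w_j,\phi_j\rangle)$, where $\sigma$ is the logistic function. We allow either of two feature classes.

- *Previous-token features.* Here $P_j=y_{j-1}x_j$ and $k+2\le r<m-k$. The first $r$ steps are exact and fixed, so $n=m-r$. The other steps use all monomials of degree at most $r$ in $(x,y_{j-1})$.
- *Whole-prefix features.* The first $m$ bits form $n$ blocks, each of size greater than $r+k$, where $r\ge k$. The token $P_j$ is $y_{j-1}$ times the parity of block $j$, with $y_0=1$. The features are all monomials of degree at most $r$ in $(x,y_1,\dots,y_{j-1})$, and their products with $P_j$.

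**Lemma 3 (Only two features receive signal).** *Consider a finite measure on $(x,N)$ whose mass function depends on $x$ only through $g(x)$. For any function $\alpha(g)$ and any feature $\varphi$ of step $j$ other than $P_j$ and $P_jg$, the integral of $(y_j-\alpha(g)P_j)\varphi$ is zero.*

*Proof.* Every feature can be written as $\varphi=P_j\psi\chi_A$, where $\psi$ is a product of earlier variables $N_i$. The integrand is then $(N_j-\alpha(g))\psi\chi_A$. Its integral vanishes unless $\chi_A\in\{1,g\}$, because every other parity has mean zero on both halves $\{g=\pm1\}$.

In the first class, a feature containing $y_{j-1}$ has $\psi=1$, which leaves only $P_j$ and $P_jg$. A feature $\chi_{A'}(x)$ has $\chi_A=\chi_j\chi_{A'}$. This is neither $1$ nor $g$, since $\chi_j$ and $\chi_jg$ have degree greater than $r$.

In the second class, the features $P_j\chi_{A'}(x)$ have $\psi=1$. For any other feature, $\chi_A$ is the parity of a nonempty union of blocks, multiplied by at most $r$ bits. Its degree exceeds $k$. □

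Suppose the flips are independent given $x$, with probabilities $a_j(g)\in(0,1)$. The accepted distribution has the form required by Lemma 3. Set $\alpha'_j(g)=\mathbb E[N_j\mid g,\text{accepted}]\in(-1,1)$.

The score $2\operatorname{artanh}(\alpha_j'(g))P_j$ lies in the span of $P_j$ and $P_jg$. It matches the moments of these two features by construction, and all others by Lemma 3. It therefore minimizes the convex next-token loss. Every pattern of earlier flips has positive accepted mass, so strict convexity determines the predictions on all prefixes.

Thus population refitting preserves independence of the flips and replaces each $a_j(g)$ by its accepted marginal.

## D NOISE ALONG THE WHOLE TRACE

**Theorem 5.** *Let the base policy flip the trainable steps independently, with probabilities $\varepsilon_j\in(0,1/8]$. Let $*$ index a largest one, and let $K=\sum_j\varepsilon_j/\varepsilon_*$. Under population refitting:*

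*i) If $K\ge73$, the accuracy is below $3/4$ for all $t<(e^{(K-1)/18}-1)/8$. If all $\varepsilon_j$ are equal and $n\ge3$, it is below $3/4$ for all $t$.*

*ii) If $\varepsilon_j\le\varepsilon_*/2$ for all $j\ne*$, the accuracy is at least $1-\delta$ after $O(e^{3K}\log(K/(\varepsilon_*\delta)))$ rounds. The limiting policy has $N_*=g$ and $N_j=1$ for $j\ne*$.*

*Proof.* Work on the half $g=-1$. Write

$$\alpha_j=1-2a_j,\qquad o_j=\frac{a_j}{1-a_j},\qquad c=\prod_i\alpha_i,\qquad c_j=\prod_{i\ne j}\alpha_i .$$

The accuracy on this half is $(1-c)/2$. With primes denoting the next round, Bayes' rule gives

$$o_j'=o_j\frac{1+c_j}{1-c_j},\qquad \alpha_j'=\frac{\alpha_j-c_j}{1-c},\qquad a_j'-a_j=a_j\frac{c_j+c}{1-c}.\tag{10}$$

Let $\tau$ be the first round at which some $\alpha_j\le0$. Before $\tau$, we have $c>0$, so the overall accuracy is below $3/4$. In these rounds, $a_*\ge a_j$ implies $c_*\ge c_j$. Hence $o_*/o_j$ is nondecreasing up to round $\tau$, and step $*$ remains the noisiest.

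*The error rates grow together.* Consider a round $t$ with $t+1<\tau$. Then $c_*<\alpha_*$ by (10), so $1-c\le1-c_*^2$. Also $c_*-c_j\le c_*-c=2a_*c_*$. The increase of $\log(o_*/o_j)$ is therefore

$$2(\operatorname{artanh}c_*-\operatorname{artanh}c_j)\le\frac{4a_*c_*}{1-c_*^2}\le4(a_*'-a_*).$$

These increases sum to at most $2$. For all $t<\tau$, it follows that

$$\frac{a_j}{a_*}\ge\frac{o_j}{o_*}\ge\frac{7}{8e^2}\,\frac{\varepsilon_j}{\varepsilon_*}\ge\frac{\varepsilon_j}{9\varepsilon_*}.$$

*Lower bound.* With $L=2(K-1)/9$, we obtain $c_*\le\exp(-2\sum_{j\ne*}a_j)\le e^{-La_*}$. By (10),

$$a_*'-a_*\le\frac{2a_*}{e^{La_*}-1}\le\frac2L\le\frac18 .$$

When $a_*$ first reaches $1/4$, it is thus at most $3/8$. From then until $\tau$, each increase is at most $1/(e^{L/4}-1)$. Reaching $1/2$ takes at least $(e^{L/4}-1)/8$ rounds.

If all rates are equal and $n\ge3$, then $\alpha'=(\alpha-\alpha^{n-1})/(1-\alpha^n)>0$ at every round, so $\tau=\infty$.

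*Upper bound.* Let $j\ne*$. Before $\tau$, we have $c_j\le\alpha_*$, so (10) gives

$$o_j'\le o_j/o_*\le\varepsilon_j/\varepsilon_*\le1/2 .$$

The same bound on $o_j$ holds initially. From round $\tau$ on, induction gives $\alpha_*\le0$ and $c_j\le0$, so $o_j$ does not increase. At all times, therefore, $\alpha_j=(1-o_j)/(1+o_j)\ge e^{-3o_j}$ and $c_*\ge e^{-3K}$.

By (10), $\log o_*$ grows by at least $2e^{-3K}$ per round. Once $\alpha_*\le-1/2$, every other $\log o_j$ falls by at least $e^{-3K}$ per round.

On the half $g=1$, the update is $o_j'=o_j(1-c_j)/(1+c_j)$. All odds decrease there, and $c_j\ge\prod_i(1-2\varepsilon_i)\ge e^{-3K}$. A union bound over the steps completes the proof. □

## E GRPO AFTER PRE-TRAINING

Let $J_w(x)$ be the success probability on input $x$. We consider flows

$$\dot w=\mathbb E_x\big[\omega(J_w(x))\,\nabla_wJ_w(x)\big],\tag{11}$$

where $\omega:[0,1]\to[0,\bar\omega]$ is Lipschitz. REINFORCE has $\omega=1$.

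The expected on-policy GRPO update, without a KL term, also has this form (Davis and Recht, 2025). To see this, condition on the number $Z\sim\mathrm{Bin}(G,J)$ of successes in a group of size $G$. Successes have mean score $\nabla J/J$ and failures have mean score $-\nabla J/(1-J)$. Standardizing the rewards gives

$$\omega(J)=\frac{\mathbb E\sqrt{Z(G-Z)}}{G\,J(1-J)},$$

which is a polynomial bounded by $\sqrt{G-1}$ on $[0,1]$.

**Theorem 6.** *Initialize each trainable step with score $h_jP_j$, for arbitrary $h_j\in[-1,1]$. Run population gradient flow on the next-token loss of exact pre-training traces, for any duration after which $\min_jh_j\ge1$. Then the flow (11) for the target $\chi_{m-k}$ has accuracy below $3/4$ at all times*

$$t<\frac4{\bar\omega}\Big(\frac32\Big)^{(n-1)/2}.$$

*Proof.* Suppose the scores have the form $h_j(g)P_j$, and put $\alpha_j=\tanh(h_j/2)$. The gradient of the log-probability at step $j$ is $\frac12(y_j-\alpha_jP_j)\phi_j$. Both flows average this gradient with a weight $W(g,N)$. In pre-training, $W=1$ and $N\equiv1$. In post-training, $W=\omega\,\mathbf 1\{\prod_iN_i=g\}$.

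By Lemma 3 and uniqueness of solutions, both flows preserve this form of the scores. Adding the updates of the two active weights gives

$$\dot h_j(g)=\tfrac12\,\mathbb E\big[W(N_j-\alpha_j)\mid g\big].$$

*Pre-training.* Here $\dot h_j=1/(1+e^{h_j})$, so every $e^{h_j}+h_j$ grows at unit rate. Their differences remain below $4.4$. At the end of pre-training, $|\cosh h_i-\cosh h_j|\le2.2$ for all $i,j$.

*Post-training.* On the half $g=-1$, in the notation of Appendix D,

$$\dot h_j=-\frac\omega4\,c_j(1-\alpha_j^2),\qquad\text{and hence}\qquad\frac{d}{dt}\cosh h_j=-\frac\omega2\,c .$$

The last derivative does not depend on $j$, so the differences of the $\cosh h_j$ are conserved.

The accuracy is below $3/4$ as long as all $h_j$ are positive. While $0<\min_jh_j\le1$, every step has $\cosh h_j\le5$, and so

$$\alpha_j^2=\frac{\cosh h_j-1}{\cosh h_j+1}\le\frac23 .$$

During this period, $|\dot h_j|\le\frac{\bar\omega}4(2/3)^{(n-1)/2}$ for every $j$. The minimum of the $h_j$ therefore needs at least the stated time to travel from $1$ to $0$. □
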